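# WEAK-TO-STRONG GENERALIZATION VIA ONE EXTRA NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide random feature student, trained on the labels of a narrow teacher and stopped early, can be far more accurate than that teacher. The main theorem of *Provable Weak-to-Strong Generalization via Overspecified Students and Underspecified Teachers* bounds the ratio of their errors by $O(M^{-1/2}+M^{2-\alpha-\beta})$, where $M$ is the teacher's width and $\alpha,\beta$ describe the target.

We prove the stronger bound $O(M^{-1/2})$ without random matrix theory or concentration inequalities. The idea is to give the teacher one extra random neuron. By symmetry this neuron receives little weight, and a small weight forces the teacher's error to avoid the directions that the student learns first. The rate is optimal. We also show that the formula for the stopping time in the original statement is wrong, and we replace it with an explicit time of the advertised order $\log M$.

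## 1 INTRODUCTION

Burns et al. (2023) observed that a strong model can surpass the weak model that supervises it. The manuscript named above, cited here as [A], studies this effect when the teacher has fewer random features than the input dimension and the student has more. Its main result, Theorem 4.3, gives spectral conditions under which the ratio of student error to teacher error tends to zero.

The argument in [A] first seeks asymptotic formulas for both errors. It imports a deterministic equivalent for a sketched inverse (LeJeune et al., 2024), differentiates it to obtain covariances as in the eigenlearning framework (Simon et al., 2023), estimates the root of a fixed-point equation, and applies the Bai–Yin law. We replace these steps with three observations.

- (**O1**) The weight that an extra neuron would receive controls that neuron's correlation with the teacher's error.
- (**O2**) Among $M+1$ exchangeable orthonormal neurons, the last carries a $1/(M+1)$ share of the expected squared weight.
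- (**O3**) An error that correlates weakly with a fresh neuron lies mostly in low-variance directions, which an early-stopped student has not yet copied.

The closest earlier result is Theorem 3.2 of Medvedev et al. (2025). For a two-level spectrum with the same scaling, a unit-norm target supported on the $K$ leading directions, and an infinitely wide student, it bounds the student's loss by $\widetilde O(K\cdot(\text{teacher's loss})^2)$ with probability $0.99$. In the setting of [A], $K$ has order $M^{1/2}$ and the normalized teacher's loss has order $M^{-1/2}$, so that bound does not give a vanishing ratio.

Our contributions are as follows.

- We prove the inequality of [A, Theorem 4.3] over its whole parameter range and remove its second term (Theorem 1). The proof covers every student at least as wide as the input dimension. Its only probabilistic inputs are symmetry and Gaussian moments of order at most four.
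- We prove a matching lower bound, and show that the ratio diverges at the stopping time printed in [A] (Theorem 2). Changing that time is therefore unavoidable.

We treat the linear model only. The ReLU extension in [A], which assumes Gaussian universality, is not considered.

## 2 RELATED WORK

**Theory of Weak-to-Strong Generalization.** The training protocol comes from Medvedev et al. (2025). We take two ideas from them: splitting the student's error into unlearned signal and copied teacher error, and the quadratic lower bound, which we reprove in Appendix B. They control the copied error through a feature alignment quantity, estimated from eigenvalues of random feature matrices. Lemma 4 replaces that step.

Oliveira and Paquette (2026) derive deterministic equivalents for both errors under early stopping, and leave their comparison with the random model open. Wu et al. (2026) study ridge regression, and Zeinalpour and Najafi (2026) study students trained to convergence on finite samples.

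**Random Projections.** The teacher's error is the residual of a Gaussian sketch. Spectral-norm bounds such as those of Halko et al. (2011) offer another route to an estimate like Lemma 4. They control all targets at once and rest on singular value estimates for Gaussian matrices. We need only one target, in expectation, and for this symmetry suffices. Dereziński et al. (2020) and Dereziński and Rebrova (2022) study expected projections through rank-one updates combined with concentration.

**Leave-One-Out Arguments.** Adding an exchangeable sample is a classical way to bound an expected loss; see, for example, Forster and Warmuth (2002). We apply this device to an orthonormalized neuron.

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notations.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\langle a,b\rangle_\Lambda=a^\top\Lambda b$, with norm $\|\cdot\|_\Lambda$. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Asymptotic notation refers to $m\to\infty$, with constants uniform in the coordinate, the time and the student's width.

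**Groundtruth Model.** Inputs are $x\sim\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The target is $x^\top\theta^*$ with $\theta^*\ne0$. Put $v^*=\Lambda^{1/2}\theta^*$ and $\tau=\operatorname{tr}\Lambda$.

**Teacher Model.** The teacher has $M=M_{\mathsf{TE}}<d$ linear neurons with independent isotropic Gaussian weights, and its output layer minimizes the population squared loss. The neurons span a uniformly random $M$-dimensional subspace $V\subset\mathbb R^d$. The teacher therefore predicts $x^\top\theta_{\mathsf{TE}}$, where

$$\theta_{\mathsf{TE}}=\arg\min_{\theta\in V}\|\theta^*-\theta\|_\Lambda .$$

Put $v_{\mathsf{TE}}=\Lambda^{1/2}\theta_{\mathsf{TE}}$ and $r=v^*-v_{\mathsf{TE}}$. Optimality gives $r\perp v_{\mathsf{TE}}$, so $\|v_{\mathsf{TE}}\|\le\|v^*\|$.

**Student Model and Learning Dynamics.** The student predicts $x^\top Uw$. Here $U\in\mathbb R^{d\times M_{\mathsf{ST}}}$ is independent of the teacher and has independent $\mathcal N(0,1/M_{\mathsf{ST}})$ entries. Starting from $w=0$, the student runs gradient flow on its population loss against the teacher, $\|v_{\mathsf{TE}}-\Lambda^{1/2}Uw\|^2$. Its signal $v_{\mathsf{ST}}=\Lambda^{1/2}Uw$ satisfies $\dot v_{\mathsf{ST}}=2S(v_{\mathsf{TE}}-v_{\mathsf{ST}})$ with $S=\Lambda^{1/2}UU^\top\Lambda^{1/2}$. Hence

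$$v_{\mathsf{ST}}(T)=(I-e^{-2TS})v_{\mathsf{TE}},\qquad v^*-v_{\mathsf{ST}}(T)=e^{-2TS}v^*+(I-e^{-2TS})r. \tag{1}$$

The case $M_{\mathsf{ST}}=\infty$ means $S=\Lambda$.

**Performance Measure.** As in [A], mean squared errors (MSE) are averaged over both the input and the features:

$$\mathcal E_{\mathsf{TE}}=\mathbb E\|r\|^2,\qquad \mathcal E_{\mathsf{ST}}(T)=\mathbb E\|v^*-v_{\mathsf{ST}}(T)\|^2 .$$

The performance gap recovered (PGR) of Burns et al. (2023) tends to $1$ whenever $\mathcal E_{\mathsf{ST}}/\mathcal E_{\mathsf{TE}}\to0$.

## 4 THEORETICAL CHARACTERIZATION OF THE MSE RATIO

Section 4.1 states the results and Section 4.2 presents the two lemmas behind them. The complete proof of Theorem 1 is in Appendix A. Appendix B concerns optimality and the corrections to [A].

### 4.1 TWO-LAYER LINEAR NETWORKS

**Theorem 1** (Upper bound on the MSE ratio). *Let $M=\Theta(m)$, $d=\Theta(m^{3/2})$, $K=\Theta(m^{1/2})$ and $d\le M_{\mathsf{ST}}\le\infty$. Suppose that*

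$$\lambda_i=\Theta(1),\quad (v_i^*)^2=\Theta(m^{\alpha})\qquad (i\le K),$$
$$\lambda_i=\Theta(m^{-1}),\quad (v_i^*)^2=\Theta(m^{-\beta})\qquad (i>K),$$

*where $\alpha+\beta\ge2$. Then for $T=\lambda_K^{-1}\log m$, and more generally for every $T\in[\lambda_K^{-1}\log m,\ \sqrt m\,]$,*

$$\mathcal E_{\mathsf{ST}}(T)/\mathcal E_{\mathsf{TE}}=O(M^{-1/2}).$$

**Remark 1:** Theorem 4.3 of [A] makes the further assumptions $\alpha\ge1$, $\beta>0$, $2<\alpha+\beta<3$ and $M_{\mathsf{ST}}\gg d$. It claims the bound $O(M^{-1/2}+M^{2-\alpha-\beta})$ at a time $T=O(\log m)$, and Theorem 1 implies this. The appendix of [A] states the result for some time $T$, but its main text names the time

$$T_0=\frac12\log\frac{\mathcal E_{\mathsf{TE}}+M}{\mathcal E_{\mathsf{TE}}-\kappa M},\qquad\text{where } \kappa>0 \text{ solves }\sum_{i}\frac{\lambda_i}{\lambda_i+\kappa}=M .$$

With this choice the statement is false, as the next theorem shows.

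**Theorem 2** (Lower bounds on the MSE ratio). *Under the hypotheses of Theorem 1:*

*(a) $\mathcal E_{\mathsf{TE}}=\Theta(m^\alpha)$ and $\inf_{T\ge0}\mathcal E_{\mathsf{ST}}(T)/\mathcal E_{\mathsf{TE}}=\Theta(M^{-1/2})$.*

*(b) If $\alpha\ge1$, then $\mathcal E_{\mathsf{ST}}(T_0)/\mathcal E_{\mathsf{TE}}=\Omega(M^{1/2})$.*

**Remark 2:** We read the inequality in [A] as a big-$O$ bound, as its appendix does. Its notation section would instead make it a little-$o$ bound. Under that reading, Theorem 1 proves it for $\alpha+\beta<5/2$, and Theorem 2(a) refutes it otherwise.

### 4.2 PROOF SKETCH

Both lemmas hold for every spectrum and every target, provided that $1\le M\le d/2$. The first records two consequences of the teacher being underspecified.

**Lemma 3** (Teacher error controls the norms).

*(a) Every random vector $\theta$ with $\|\theta^*-\theta\|_\Lambda\le\|r\|$ satisfies $\mathbb E\|\theta\|^2\le6\,\mathcal E_{\mathsf{TE}}/\lambda_d$.*

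*(b) $\|v^*\|\le\Big(1+\sqrt{6M\lambda_1/(d\lambda_d)}\Big)\sqrt{\mathcal E_{\mathsf{TE}}}$.*

The second is where the extra neuron enters.

**Lemma 4** (Teacher error avoids high-variance directions).

$$\mathbb E[r^\top\Lambda r]\le\frac{60\,\tau^2}{M\,d\,\lambda_d}\,\mathcal E_{\mathsf{TE}}.$$

These lemmas bound the two terms of the error in (1). The unlearned signal has squared norm $O(\|v^*\|^2/m)$, which is $O(m^{-1/2}\mathcal E_{\mathsf{TE}})$ by Lemma 3(b). The copied error has squared norm $O(r^\top\Lambda r)$, whose mean is $O(m^{-1/2}\mathcal E_{\mathsf{TE}})$ by Lemma 4. This settles infinite width, and one variance computation extends the bound to finite width.

## 5 CONCLUSION

Weak-to-strong generalization in this model can be proved without computing either error. The optimality of the teacher and the exchangeability of its neurons already confine most of its error to directions that the student learns slowly, and they give the optimal rate.

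## REFERENCES

[A] Anonymous. Provable weak-to-strong generalization via overspecified students and underspecified teachers. Manuscript.

C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.

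M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, and N. Srebro. Weak-to-strong generalization even in random feature networks, provably. *ICML*, 2025. arXiv:2503.02877.

D. Oliveira and E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.

J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework. *Transactions on Machine Learning Research*, 2023.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.

M. Zeinalpour and A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.

## A DEFERRED PROOFS OF THE UPPER BOUND

### A.1 TEACHER MODEL

#### A.1.1 PROOF OF LEMMA 3

Let $R$ be the Euclidean projection onto $V$. Rotation invariance gives $\mathbb ER=(M/d)I$.

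(a) Since $\theta_{\mathsf{TE}}\in V$ and $M\le d/2$,

$$\mathcal E_{\mathsf{TE}}\ge\lambda_d\,\mathbb E\|(I-R)\theta^*\|^2\ge\lambda_d\|\theta^*\|^2/2 .$$

Now take expectations in $\|\theta\|^2\le2\|\theta^*\|^2+2\|r\|^2/\lambda_d$.

(b) We have

$$\|v^*\|^2=\langle v^*,r\rangle+\langle R\Lambda\theta^*,\theta_{\mathsf{TE}}\rangle,\qquad \mathbb E\|R\Lambda\theta^*\|^2\le\frac{M\lambda_1}{d}\|v^*\|^2 .$$

Take expectations in the identity, apply Cauchy–Schwarz to both terms, bound $\mathbb E\|\theta_{\mathsf{TE}}\|^2$ by (a), and divide by $\|v^*\|$. $\square$

#### A.1.2 PROOF OF LEMMA 4

Realize $V$ as the span of the first $M$ vectors of a uniformly random orthonormal frame $u_1,\dots,u_{M+1}$. The extra neuron is $u=u_{M+1}$. Let $\theta^+$ minimize $\|\theta^*-\theta\|_\Lambda$ over $V\oplus\mathbb Ru$, and let $c=\langle\theta^+,u\rangle$ be the weight it gives to $u$.

Put $y=\Lambda(\theta^*-\theta_{\mathsf{TE}})$. Then $\|y\|^2=r^\top\Lambda r$, and $y\perp V$ by optimality of the teacher.

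*The weight controls the correlation.* Let $\delta=\theta^+-\theta_{\mathsf{TE}}$. Both $\theta^*-\theta_{\mathsf{TE}}$ and $\theta^*-\theta^+$ are $\Lambda$-orthogonal to $V$, so $\delta$ is too. Since $cu-\delta\in V$, Pythagoras gives $\|\delta\|_\Lambda\le|c|\,\|u\|_\Lambda$. As $\theta^*-\theta^+$ is also $\Lambda$-orthogonal to $u$,

$$|\langle y,u\rangle|=|\langle\delta,u\rangle_\Lambda|\le|c|\;u^\top\Lambda u. \tag{2}$$

*The weight is small.* Permuting the frame changes neither its law nor $\theta^+$. The $M+1$ numbers $\langle\theta^+,u_j\rangle^2$ therefore have equal means, and they sum to $\|\theta^+\|^2$. Since $\theta^+$ is at least as accurate as the teacher, Lemma 3(a) gives

$$\mathbb Ec^2=\frac{\mathbb E\|\theta^+\|^2}{M+1}\le\frac{6\,\mathcal E_{\mathsf{TE}}}{M\lambda_d}. \tag{3}$$

*Averaging over the extra neuron.* Write $\mathbb E_u$ for expectation given $V$, and put $k=d-M\ge d/2$. Given $V$, the vector $u$ has the law of $g/\|g\|$, where $g$ is a standard Gaussian vector in $V^\perp$. The length and direction of $g$ are independent, and $y\in V^\perp$. Hence

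$$\mathbb E_u|\langle y,u\rangle|=\frac{\mathbb E_g|\langle y,g\rangle|}{\mathbb E_g\|g\|}\ge\sqrt{\frac{2}{\pi k}}\,\|y\|,\qquad \mathbb E_u(u^\top\Lambda u)^2=\frac{\mathbb E_g(g^\top\Lambda g)^2}{\mathbb E_g\|g\|^4}\le\frac{3\tau^2}{k^2}.$$

The last step uses $\mathbb E_g[g_i^2g_j^2]\le3$, which holds because each coordinate of $g$ is a centered Gaussian of variance at most $1$.

Applying $\mathbb E_u$ and Cauchy–Schwarz to (2) now gives

$$\|y\|^2\le\frac{3\pi\tau^2}{2k}\,\mathbb E_uc^2\le\frac{10\,\tau^2}{d}\,\mathbb E_uc^2 .$$

Take expectations and insert (3). $\square$

### A.2 STUDENT MODEL: PROOF OF THEOREM 1

Put $\varepsilon=m^{-1/2}$, and let $v^*_{>K}$ be the part of $v^*$ on the coordinates $i>K$. Since $\|v^*_{>K}\|^2/\|v^*\|^2=O(m^{1-\alpha-\beta})$, the hypotheses give

$$\tau=\Theta(M\varepsilon),\qquad d\lambda_d=\Theta(M\varepsilon),\qquad \|v^*_{>K}\|=O(\varepsilon\|v^*\|),\qquad \tau/M_{\mathsf{ST}}=O(\varepsilon^2). \tag{4}$$

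For large $m$ we have $M\le d/2$, so Lemmas 3(b) and 4 yield

$$\varepsilon\|v^*\|=O\big(\sqrt{\varepsilon\,\mathcal E_{\mathsf{TE}}}\big),\qquad \|\Lambda^{1/2}r\|_{L^2}=O\big(\sqrt{\varepsilon\,\mathcal E_{\mathsf{TE}}}\big). \tag{5}$$

*Infinite width.* Since $T\ge\lambda_K^{-1}\log m$,

$$\|e^{-2T\Lambda}v^*\|\le m^{-2}\|v^*\|+\|v^*_{>K}\|=O(\varepsilon\|v^*\|).$$

Since $T\le\sqrt m$, we have $(1-e^{-2T\lambda_i})^2\le\min\{1,\,4m\lambda_i^2\}=O(\lambda_i)$, using the first entry of the minimum for $i\le K$ and the second for $i>K$. Thus

$$\|(I-e^{-2T\Lambda})r\|=O(\|\Lambda^{1/2}r\|).$$

By (1) and (5), $\mathcal E_{\mathsf{ST}}(T)=O(\varepsilon\,\mathcal E_{\mathsf{TE}})$ when $S=\Lambda$.

*Finite width.* By (5), it suffices to show that replacing $\Lambda$ with $S$ moves $v_{\mathsf{ST}}(T)$ by $O(\varepsilon\|v^*\|)$ in $L^2$. The matrix $S$ is the average of $M_{\mathsf{ST}}$ independent copies of $aa^\top$, where $a\sim\mathcal N(0,\Lambda)$. So for a fixed vector $z$,

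$$\mathbb E\|(S-\Lambda)z\|^2\le\frac{\mathbb E[\|a\|^2\langle a,z\rangle^2]}{M_{\mathsf{ST}}}\le\frac{3\tau}{M_{\mathsf{ST}}}\|\Lambda^{1/2}z\|^2 .$$

Differentiating $e^{-2(T-s)S}e^{-2s\Lambda}$ in $s$ gives Duhamel's formula,

$$e^{-2T\Lambda}-e^{-2TS}=2\int_0^Te^{-2(T-s)S}(S-\Lambda)e^{-2s\Lambda}\,ds .$$

Apply it to $v_{\mathsf{TE}}$, which is independent of $S$ and has norm at most $\|v^*\|$. The factor $e^{-2(T-s)S}$ is a contraction, so

$$\big\|(e^{-2T\Lambda}-e^{-2TS})v_{\mathsf{TE}}\big\|_{L^2}\le2\sqrt{\frac{3\tau}{M_{\mathsf{ST}}}}\;\|v^*\|\int_0^T\Big(\sqrt{\lambda_1}\,e^{-2s\lambda_K}+\sqrt{\lambda_{K+1}}\Big)ds .$$

The integral is $O(1)$ because $T\le\sqrt m$. By (4), the right side is $O(\varepsilon\|v^*\|)$. $\square$

## B DEFERRED PROOFS OF THE LOWER BOUNDS

### B.1 PROOF OF THEOREM 2

(a) We first recover the quadratic lower bound of Medvedev et al. (2025). Put $b=\|v_{\mathsf{TE}}\|/2$. Since $0\preceq I-e^{-2TS}\preceq I$, the student lies within distance $b$ of $v_{\mathsf{TE}}/2$. Since $r\perp v_{\mathsf{TE}}$, the target lies at distance $\sqrt{\|r\|^2+b^2}\le\|v^*\|$ from that point. Therefore

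$$\|v^*-v_{\mathsf{ST}}(T)\|\ge\sqrt{\|r\|^2+b^2}-b\ge\frac{\|r\|^2}{2\|v^*\|}.$$

By Jensen's inequality and (5), for every $T\ge0$,

$$\frac{\mathcal E_{\mathsf{ST}}(T)}{\mathcal E_{\mathsf{TE}}}\ge\frac{\mathcal E_{\mathsf{TE}}}{4\|v^*\|^2}=\Omega(\varepsilon).$$

Theorem 1 makes the left side $O(\varepsilon)$ at one time. So the optimal ratio is $\Theta(\varepsilon)$, and $\mathcal E_{\mathsf{TE}}=\Theta(\varepsilon\|v^*\|^2)=\Theta(m^\alpha)$.

(b) We have $\kappa M=\sum_i\kappa\lambda_i/(\lambda_i+\kappa)\le\tau=O(\sqrt m)$, while $\mathcal E_{\mathsf{TE}}=\Omega(m)$ by (a). Hence $T_0=O(1)$.

Let $n=v^*/\|v^*\|$. Jensen's inequality, applied to the spectral decomposition of $S$ and then to the expectation, gives

$$\mathbb E\langle n,e^{-2T_0S}n\rangle\ge e^{-2T_0\,n^\top\Lambda n}\ge e^{-2T_0\lambda_1}.$$

By (1) and (a),

$$\sqrt{\mathcal E_{\mathsf{ST}}(T_0)}\ge e^{-2T_0\lambda_1}\|v^*\|-\sqrt{\mathcal E_{\mathsf{TE}}}=\Omega(\|v^*\|).$$

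The ratio at $T_0$ is therefore $\Omega(1/\varepsilon)$. $\square$

### B.2 CONSEQUENCES FOR THE INTERMEDIATE RESULTS OF [A]

**The teacher formula.** With $L_i=\lambda_i/(\lambda_i+\kappa)$, Theorem 4.1 of [A] asserts that $\mathcal E_{\mathsf{TE}}$ is asymptotic to

$$\frac{M}{M-\sum_iL_i^2}\sum_i(1-L_i)^2(v_i^*)^2 .$$

This fails in the setting of Theorem 1. For $i>K$ we have $L_i\le(\lambda_i/\lambda_d)L_d=O(M/d)$. So $\sum_iL_i^2\le K+O(M^2/d)=o(M)$, and the prefactor tends to $1$. For $i\le K$ we have $1-L_i=O(\kappa)=O(\varepsilon)$. By (4), the expression is $O(\varepsilon^2\|v^*\|^2)=O(m^{\alpha-1/2})$, whereas the true error is $\Theta(m^\alpha)$.

The discrepancy arises in the proof of Lemma A.1 of [A], where the entries of $\Lambda^{1/2}Z\Lambda^{1/2}$ are taken to be $\lambda_iZ_{ij}$ instead of $\sqrt{\lambda_i\lambda_j}\,Z_{ij}$. The student formula in Theorem 4.2 of [A] rests on the same computation.

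**Other exponents.** Theorem A.2 of [A] considers $M=m$, $d=m^\rho$ and $K=m^p$, with eigenvalues and signal as in Theorem 1. Its hypotheses include $1<\rho<2$, $0\le p\le\rho-1$ and $\rho+p+\alpha+\beta>4$. These give (4) with $\varepsilon=m^{\rho-2}$ whenever $m^{3-\rho}\le M_{\mathsf{ST}}\le\infty$.

Our upper and lower bounds on the optimal ratio use the exponents only through (4) and $M\le d/2$. For these widths, the optimal ratio is therefore $\Theta(m^{\rho-2})$ throughout the family. The bound $O(m^{p-1}+m^{4-\rho-p-\alpha-\beta})$ claimed in [A] holds exactly when it is at least of this order. That is so for the main theorem's values $\rho=3/2$, $p=1/2$. It is not so, for example, when $\rho=3/2$, $p=0$, $\alpha=2$ and $\beta=5/4$.
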